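# SGD for Structured Nonconvex Models: PL Losses Learn What No Efficient Quasar-Convex Loss Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasar-convexity and the Polyak–Łojasiewicz (PL) condition are the two standard hypotheses under which stochastic gradient descent (SGD) reaches a global minimum of a nonconvex finite sum. Whether a loss satisfies them depends on the model, and the model can be chosen. We show that the two hypotheses cover different learning problems even when this choice is free.

Assuming the hardness of Learning with Errors, we give noiseless regression tasks on which no polynomial-size model is quasar-convex with polynomial constants. The same tasks have a polynomial-size model that is smooth, interpolating and PL on the whole parameter space, so SGD converges linearly from every starting point. Without any assumption, we prove an exponential gap for selecting one of $2^k$ features. That lower bound holds for any number of parameters and any quasar-convexity constant.

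Both lower bounds come from a side effect of quasar-convexity: models for nearby tasks can be merged by averaging their weights, and the merged model keeps almost no trace of any single task.

## 1 INTRODUCTION

Training a model on labelled examples $(z_i,y_i)$ means solving

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x)=\phi(x;z_i,y_i).\tag{1}$$

Gower, Sebbouh and Loizou (2021) proved that SGD reaches a global minimum of (1) when $f$ is quasar-convex or satisfies the PL condition. When the $f_i$ are smooth and share a minimizer, their rates do not depend on $n$. Their motivation was to explain why SGD so often converges globally on nonconvex models.

How much each condition explains depends on which learning problems can be made to satisfy it. Showing that one architecture violates a condition says little, because a wider network, a change of variables or a regularizer may restore it. We therefore fix the learning problem and quantify over all models.

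### 1.1 Background and Main Contributions

**Quasar-convexity.** This condition holds for certain linear dynamical systems (Hardt et al., 2018) and permits acceleration (Hinder et al., 2020). Close relatives have been proposed as descriptions of neural network training (Kleinberg et al., 2018; Zhou et al., 2019). Several works show that gradient methods can outperform every model that is *linear* in its parameters (Malach et al., 2021; Barzilai, 2026). They leave open whether a nonlinear model with a quasar-convex loss can always do as well.

*Contributions.* We prove that it cannot. Theorem 4.3 excludes all polynomial-size models under a standard cryptographic assumption. Theorem 4.1 gives an unconditional exponential lower bound, which needs only that the loss is nonincreasing along segments towards a solution. We know of no earlier published lower bound that excludes quasar-convexity for all models on a problem that SGD solves efficiently.

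**PL condition.** The PL inequality (Karimi et al., 2016) holds near the initialization of wide networks (Liu et al., 2022). It does not permit acceleration (Yue et al., 2023), which gives a polynomial gap from strong quasar-convexity. Boumal et al. (2026) show that a smooth, globally PL function is a nonlinear least squares, through a map built from the function itself. Abbe and Sandon (2020) and Abbe et al. (2021) design networks on which SGD simulates a given algorithm. These need a prescribed initialization and have no global landscape guarantee.

*Contributions.* We turn any teacher circuit whose weights are weakly revealed by the data into a polynomial-size model that is globally PL under every input distribution (Theorem 4.4). The model uses the mixture-of-experts loss of Jacobs et al. (1991). The new ingredient is a ladder of prices on the experts, which removes every spurious stationary point, including saddles.

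**Weight averaging.** Averaging the weights of related models often works in practice (Wortsman et al., 2022). Convexity would explain this through Jensen's inequality, which quasar-convex functions need not satisfy.

*Contributions.* We prove a substitute for Jensen's inequality across nearby tasks (Lemma 3.1) and derive a stable merging algorithm (Theorem 3.3). The proof borrows exponential tilting and integration by parts from fingerprinting arguments in privacy (Dwork et al., 2015; Lyu and Talwar, 2025). The conflict between such stability and traitor tracing is due to Dwork et al. (2009).

### 1.2 Models and Tasks

**Definition 1.1 (Model).** A model assigns to each input $z$ a prediction $F_z:\mathbb R^d\to\mathbb R$ and a penalty $\Omega_z:\mathbb R^d\to[0,\infty)$. Its loss on a label $y\in\{\pm1\}$ is

$$\phi(x;z,y)=\tfrac12\big(F_z(x)-y\big)^2+\Omega_z(x).$$

The model is *$L$-smooth* if every $\phi(\cdot;z,y)$ has an $L$-Lipschitz gradient. A family of models indexed by $k$ has *polynomial size* if $d$, $L$ and $\sup_{z,y}\phi(0;z,y)$ are $k^{O(1)}$, and circuits of size $k^{O(1)}$ compute $F_z(x)$ and $\nabla\phi(x;z,y)$ to within $2^{-k}$ for $\|x\|\le2^k$.

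Nonlinear least squares is the case $\Omega_z=0$. The penalty also covers regularizers, auxiliary outputs and the variance of a randomized prediction.

**Definition 1.2 (Keyed task).** Fix a function $\mathrm{Dec}(c,z)\in\{\pm1\}$ of a key $c\in\{\pm1\}^k$ and a string $z$, and put $\delta=k^{-4}$. A task with key $c$ is a data set with two parts.

- A fraction $\delta$ of the examples are *hints*. They are split equally among the inputs $a\in\{1,\dots,k\}$, and input $a$ has label $c_a$.
- The other examples form a list $\mathcal Z$ of strings $z$ with labels $\mathrm{Dec}(c,z)$.

Examples are repeated as needed to obtain these proportions. The objective is $f=g+h_c$, where

$$g(x)=(1-\delta)\,\mathbb E_{(z,y)\sim\mathcal Z}\,\phi(x;z,y),\qquad h_c(x)=\frac\delta k\sum_{a=1}^k\phi(x;a,c_a).\tag{2}$$

Letting a small part of the data reveal the target is a familiar device; see Malach et al. (2021). The model may depend on Dec, but it is fixed before the task is chosen.

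## 2 CLASSES OF STRUCTURED NONCONVEX FUNCTIONS

Let $f^*=\min f$. For $\zeta\in(0,1]$, the function $f$ is **$\zeta$-quasar-convex** with respect to a minimizer $x^*$ if

$$\langle\nabla f(x),x-x^*\rangle\ge\zeta\,(f(x)-f^*)\quad\text{for all }x.$$

It is **$\mu$-PL** if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

One comparison is immediate. If $\|x\|,\|x^*\|\le R$ and $f(x)-f^*\ge\epsilon'$, then quasar-convexity gives the PL inequality at $x$ with $\mu=\zeta^2\epsilon'/(8R^2)$. So, up to a target accuracy, a quasar-convex model with polynomial constants is already PL on a ball. Our question is whether changing the model can give the converse.

Throughout, $\epsilon=1/400$, $\eta_0=\epsilon/60$, and $k$ exceeds a sufficiently large absolute constant.

**Definition 2.1 (Center and scale).** An *$R$-center* of a task is a point $x^*$ with

$$\|x^*\|\le R,\qquad f(x^*)\le\epsilon,\qquad\langle\nabla f(x),x-x^*\rangle\ge0\ \text{ whenever }\|x\|\le R.$$

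The *scale* of an $L$-smooth model at radius $R$ is $\max\{1,\,LR^2,\,\sup_{z,y}\phi(0;z,y)\}$.

Suppose that $f$ is quasar-convex, for any $\zeta$, with respect to a minimizer of norm at most $R$ and loss at most $\epsilon$. Then that minimizer is an $R$-center. The product $LR^2$ is the constant in the $O(LR^2/(\zeta^2T))$ rate of Gower et al. (2021) for $T$ steps under interpolation.

## 3 WEIGHT AVERAGING

Rescale $x$ so that $R=1$, and let $\mathbb B$ be the unit ball. Suppose that the scale is at most $P$, where $P\le e^{\eta_0k}$. Take keys $c_1,\dots,c_N$ and one labelled list $\mathcal Z$, and write $f^{(i)}=g+h_{c_i}$.

Draw $\theta\in[-1/k,1/k]^k$ with density $\prod_a k\cos^2(\pi k\theta_a/2)$, and set

$$p_i(\theta)=\frac{e^{\langle\theta,c_i\rangle}}{\sum_le^{\langle\theta,c_l\rangle}}\le\frac{e^2}N.\tag{3}$$

**Lemma 3.1 (Averaging inequality).** There are a number $W\in(0,k]$ and a random variable $t\in(0,1)$, independent of $\theta$ and depending only on $k$ and $P$, with the following property. For $u,v_1,\dots,v_N\in\mathbb B$, put $\bar v=\sum_ip_i(\theta)v_i$ and $X=(1-t)u+t\bar v$. Then for every $j$,

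$$\mathbb E\sum_ip_if^{(i)}(\bar v)\;\le\;4f^{(j)}(u)+5\epsilon+W\,\mathbb E\sum_ip_i\big\langle\nabla f^{(i)}(X),v_i-X\big\rangle.\tag{4}$$

If each $v_i$ is a center, the last term is nonpositive. Taking $u=v_1$ gives the following.

**Corollary 3.2.** If $x_i^*$ is a $1$-center of $f^{(i)}$ for every $i$, then $\bar x=\sum_ip_i(\theta)x_i^*$ satisfies $\mathbb E\sum_ip_if^{(i)}(\bar x)\le9\epsilon$.

This is not a perturbation bound. The gradients of two tasks may differ by order $\delta P$, which can be exponentially large. The random weights make this difference cancel.

A center may be hard to compute when minimizers are not unique. The next theorem does not need to know the centers.

**Theorem 3.3 (Stable merging).** Suppose also that $P\ge\max\{k,d,1/\zeta\}$. For some $N=P^{O(1)}$ there is an algorithm that receives $N$ keys and samples from $\mathcal Z$, makes $P^{O(1)}$ gradient evaluations and arithmetic operations, and returns $\hat x\in\mathbb B$ with these properties.

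1. If every $f^{(i)}$ is $\zeta$-quasar-convex with respect to a minimizer in $\mathbb B$ of loss at most $\epsilon$, then $\mathbb E\,g(\hat x)\le16\epsilon$.
2. Let $\hat x'$ be the output when one key is replaced by any other key. For every source of samples and every measurable $\Psi:\mathbb B\to[0,1]$,
$$\big(\mathbb E\,\Psi(\hat x)\big)^2\le e\,\mathbb E\,\Psi(\hat x').$$

## 4 SEPARATION ANALYSIS

All proofs are in the Supplementary Material.

### 4.1 Quasar-Convex Functions

#### 4.1.1 Arbitrary Models

Consider strings $z$ with $2^k$ binary features, indexed by keys, and let $\mathrm{Dec}(c,z)=z_c$. For a set $K$ of keys, define $\mathcal Z_K$ as follows: the label $y$ is uniform, $z_c=y$ for every $c\in K$, and the other features are independent uniform signs.

A **feature selection task** consists of $\mathcal Z_K$ together with the hints for one key $c\in K$. Several features predict the label perfectly, and the hints point to one of them.

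**Theorem 4.1.** Consider any smooth model, in any dimension $d$. If every feature selection task has an $R$-center, then the scale of the model at radius $R$ exceeds $e^{\eta_0k}$.

There is no restriction here on $\zeta$ or on the cost of evaluating the model.

#### 4.1.2 Polynomial-Size Models

The inputs above are long, although a learner needs to read few of their entries. To obtain short inputs we use traitor tracing. Below, *negligible* means smaller than every inverse polynomial for large $k$.

**Assumption 4.2 (Compact traitor tracing).** There is a polynomial-time public-key encryption scheme for bits with the following properties. Its setup for $N$ users produces a public key, secret keys $c_1,\dots,c_N$ and a tracing key. Secret keys have length $k$. Public keys, ciphertexts and the decryption circuit Dec have size bounded by one fixed polynomial in $k$. For every polynomial $N=N(k)$:

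1. The probability that some $c_i$ decrypts a fresh ciphertext incorrectly is negligible.
2. Let a polynomial-size adversary receive the public key and the keys of a set $U$ of users of its choice, and output a decoder circuit. Call the decoder *good* if it decrypts a fresh encryption of a random bit with probability at least $3/4$. Given the decoder and the tracing key, a tracing algorithm outputs a set $\mathcal T$ of users such that
$$\Pr[\mathcal T\ne\emptyset]\ge\Pr[\text{good}]-\text{negligible},\qquad\Pr[\mathcal T\not\subseteq U]\le\text{negligible}.$$

Goyal, Koppula and Waters (2018) construct such a scheme from Learning with Errors; see also Chen et al. (2018). We use that hardness assumption with subexponential modulus-to-noise ratio and against polynomial-size circuits. Their sizes are polynomial in the security parameter and $\log N$, so padding gives the fixed sizes above.

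We append the public key and $N$ to each ciphertext, so that a model may use them. Given a setup, let $\mathcal Z$ list all encryptions of both bits, labelled by their plaintexts. Delete those on which some $c_i$ errs. The **decryption task** of user $i$ consists of $\mathcal Z$ and the hints for $c_i$.

**Theorem 4.3.** Let Assumption 4.2 hold. Take any polynomial-size family of models, and let $R$ and $1/\zeta$ be polynomials in $k$. There is a polynomial $N$ for which the following event has negligible probability over the setup: the losses of all $N$ decryption tasks are $\zeta$-quasar-convex with respect to minimizers of norm at most $R$ and loss at most $\epsilon$.

In particular, no polynomial-size model is quasar-convex with such constants on all decryption tasks.

### 4.2 PL Condition

**Theorem 4.4.** For every Dec there is an $L$-smooth model with $d=O(k^6)$ parameters, and a number $\mu$ with $L,1/\mu\le k^{O(1)}$, such that the following hold for every keyed task.

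1. The loss $f$ is $\mu$-PL on $\mathbb R^d$.
2. It has a unique minimizer $x^*$. Moreover, $\|x^*\|\le\sqrt d$ and $f_i(x^*)=0$ for every $i$.
3. $F_z(x^*)=\mathrm{Dec}(c,z)$ for every string $z$.

Evaluating the model takes $O(k^5)$ calls to Dec and $k^{O(1)}$ further operations. In particular, the model has polynomial size whenever Dec has polynomial-size circuits.

The model keeps many experts, each holding its own guess of the key. A gate charges expert $j$ a price that increases in small steps with $j$. At a stationary point, all experts in use have almost the same loss plus price, say $\lambda$.

If any guess is wrong, then $\lambda$ is large enough that some expert is priced just below it. That expert cannot hold the right key, because it would then be cheaper than $\lambda$. Nor can it hold a wrong key. It would be too expensive to use, and the hints pull an unused expert to the right key.

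Theorem 4.4 verifies the hypotheses of the PL interpolation result of Gower et al. (2021).

**Corollary 4.5.** On this model, SGD with uniform sampling, any minibatch size and step size $\mu/L^2$ satisfies
$$\mathbb Ef(x^T)\le\big(1-\mu^2/L^2\big)^Tf(x^0)$$
from every starting point. It therefore converges at the rate $1-k^{-O(1)}$ on all feature selection tasks and all decryption tasks.

## 5 EXAMPLES

**Teacher networks.** Let Dec be any network with a binary output whose weights are described by $k$ bits. Theorem 4.4 applies whatever its depth, activation function or input distribution. A fraction $k^{-4}$ of hints and polynomial over-parameterization remove all spurious stationary points.

**Feature selection with a linear model.** Predict $x_a$ on hint $a$, and predict $\langle x',z\rangle$ on a string $z$, using $2^k$ further parameters $x'$. This loss is convex and interpolating, with $L=2^k$ and $R^2=k+1$. So Theorem 4.1 is tight up to the constant in the exponent.

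**Decryption with unlimited computation.** Predict $x_a$ on hint $a$, and predict the more likely plaintext on each ciphertext. This loss is a strongly convex quadratic in $k$ variables. Its minimum is negligible for all but a negligible fraction of setups. The obstruction in Theorem 4.3 is therefore purely computational.

## 6 CONCLUSION

There are noiseless problems on which SGD converges globally and linearly with a polynomial-size model. On these problems the PL condition explains the convergence, while no efficient choice of architecture, parametrization or regularizer makes the loss quasar-convex with polynomial constants, assuming that Learning with Errors is hard. Quasar-convexity would allow models to be merged without leaving a trace, and some learnable problems forbid this.

Our tasks are designed for the separation, and we have not optimized the polynomials. The lower bounds concern the penalized square loss with the given example weights. They do not exclude a learner that optimizes a different objective, such as the hints alone. They also concern guarantees that are independent of $n$, since a small data set can be memorized. Whether every efficient adaptive gradient learner has a polynomial-size interpolating PL model is not addressed here.

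## References

- Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. (2021). On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*.
- Abbe, E. and Sandon, C. (2020). On the universality of deep learning. *NeurIPS*.
- Barzilai, D. (2026). A distribution-free separation between learned and fixed features. arXiv:2610.25335.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Boumal, N., Criscitiello, C., and Rebjock, Q. (2026). Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972.
- Chen, Y., Vaikuntanathan, V., Waters, B., Wee, H., and Wichs, D. (2018). Traitor-tracing from LWE made simple and attribute-based. *TCC*.
- Dwork, C., Naor, M., Reingold, O., Rothblum, G., and Vadhan, S. (2009). On the complexity of differentially private data release. *STOC*.
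- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.
- Gower, R. M., Sebbouh, O., and Loizou, N. (2021). SGD for structured nonconvex functions: learning rates, minibatching and interpolation. *AISTATS*.
- Goyal, R., Koppula, V., and Waters, B. (2018). Collusion resistant traitor tracing from learning with errors. *STOC*.
- Hardt, M., Ma, T., and Recht, B. (2018). Gradient descent learns linear dynamical systems. *JMLR*, 19.
- Hinder, O., Sidford, A., and Sohoni, N. (2020). Near-optimal methods for minimizing star-convex functions and beyond. *COLT*.
- Jacobs, R., Jordan, M., Nowlan, S., and Hinton, G. (1991). Adaptive mixtures of local experts. *Neural Computation*, 3.
- Karimi, H., Nutini, J., and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.
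- Kleinberg, R., Li, Y., and Yuan, Y. (2018). An alternative view: when does SGD escape local minima? *ICML*.
- Liu, C., Zhu, L., and Belkin, M. (2022). Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 59.
- Lyu, X. and Talwar, K. (2025). Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. *STOC*.
- Malach, E., Kamath, P., Abbe, E., and Srebro, N. (2021). Quantifying the benefit of using differentiable learning over tangent kernels. *ICML*.
- Wortsman, M., et al. (2022). Model soups: averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. *ICML*.
- Yue, P., Fang, C., and Lin, Z. (2023). On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*.
- Zhou, Y., Yang, J., Zhang, H., Liang, Y., and Tarokh, V. (2019). SGD converges to global minimum in deep learning via star-convex path. *ICLR*.
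- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

---

# Supplementary Material

Section A collects elementary facts. Section B proves the results on weight averaging, and Section C proves the separation theorems. Except in Sections C.3 and C.4, we assume that $R=1$ and that the scale is at most $P$. We write $\Pi$ for the projection onto $\mathbb B$.

## A Technical Lemmas

Let $V(x)=(F_1(x),\dots,F_k(x))$ be the vector of predictions on the hints.

**Lemma A.1.** On $\mathbb B$, every example satisfies $\|\nabla\phi\|\le3P$ and $\phi\le4P$. The map $V$ is continuously differentiable. There is a function $A$, independent of the key, such that for all keys $c,c'$,

$$h_c=A-\frac\delta k\langle V,c\rangle,\qquad h_c\le2h_{c'}+4\delta,\qquad\|V\|^2\le2k+\frac{4k}\delta h_c.$$

*Proof.* A nonnegative $P$-smooth function satisfies $\|\nabla\phi\|^2\le2P\phi$. Hence $\|\nabla\phi(0)\|\le\sqrt2P$, and the first two bounds follow. The identity $2F_a=\phi(\cdot;a,-1)-\phi(\cdot;a,1)$ gives the differentiability of $V$.

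The function $h_c$ equals $\frac\delta{2k}\|V-c\|^2$ plus a nonnegative term that does not depend on $c$. The three displayed claims follow, in order, from $\|c\|^2=k$, from $\|V-c\|^2\le2\|V-c'\|^2+8k$, and from $\|V\|^2\le2\|V-c\|^2+2k$. ∎

**Lemma A.2 (Zinkevich, 2003).** Let $\|G^r\|\le H$, $v^1=0$ and $v^{r+1}=\Pi\big(v^r-G^r/(H\sqrt T)\big)$. Then, for all $x\in\mathbb B$,
$$\sum_{r=1}^T\langle G^r,v^r-x\rangle\le H\sqrt T.$$

*Proof.* Put $\eta=1/(H\sqrt T)$ and sum the inequalities
$$\|v^{r+1}-x\|^2\le\|v^r-x\|^2-2\eta\langle G^r,v^r-x\rangle+\eta^2H^2.\qquad∎$$

Write $g_K$ for the function $g$ associated with $\mathcal Z_K$. The next lemma is the orthogonality argument used in statistical query lower bounds (Blum et al., 1994).

**Lemma A.3.** Fix $x\in\mathbb B$ and a set $K$. Obtain $K'$ by adding $N$ independent uniform keys to $K$. Then

$$\mathbb E\|\nabla g_{K'}(x)-\nabla g_K(x)\|\le3PN2^{-k/2},\qquad\mathbb E|g_{K'}(x)-g_K(x)|\le4PN2^{-k/2}.$$

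*Proof.* By conditioning and the triangle inequality, it suffices to add one key $c$. If $c\in K$, nothing changes. Otherwise $\mathcal Z_{K\cup\{c\}}$ has density $1+yz_c$ with respect to $\mathcal Z_K$. The mean of a function $\psi(z,y)$ therefore changes by $\mathbb E_{\mathcal Z_K}[yz_c\psi]$.

The functions $yz_c$, for $c\notin K$, are orthonormal under $\mathcal Z_K$. By Bessel's inequality, the mean square of the change over $c$ is at most $2^{-k}\sup\|\psi\|^2$. Apply this to $\psi=\nabla\phi(x;\cdot)$ and to $\psi=\phi(x;\cdot)$. ∎

## B Proofs of Results on Weight Averaging

### B.1 Proof of Lemma 3.1

For a fixed $t\in[0,1]$, put $X_t=(1-t)u+t\bar v(\theta)$ and

$$\Phi(t)=\mathbb E_\theta\sum_ip_if^{(i)}(X_t),\qquad D(t)=\mathbb E_\theta\sum_ip_i\langle\nabla f^{(i)}(X_t),v_i-X_t\rangle.$$

**An identity.** Split $v_i-X_t=(1-t)(\bar v-u)+(v_i-\bar v)$. The first part contributes $(1-t)\Phi'(t)$ to $D(t)$.

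In the second part, the key-independent portion of $\nabla f^{(i)}$ contributes nothing, because $\sum_ip_i(v_i-\bar v)=0$. Differentiating (3) gives

$$\partial_{\theta_a}\bar v=\sum_ip_ic_{i,a}(v_i-\bar v).$$

By Lemma A.1, the second part therefore contributes $-\frac\delta k\,\mathbb E_\theta\sum_a\langle\nabla V_a(X_t),\partial_{\theta_a}\bar v\rangle$. Since $\partial_{\theta_a}X_t=t\,\partial_{\theta_a}\bar v$, we obtain

$$t(1-t)\Phi'(t)=tD(t)+\frac\delta k\,\mathbb E_\theta\big[\operatorname{div}_\theta V(X_t)\big].\tag{5}$$

**Integration by parts.** Let $\varphi$ be the density of $\theta$. It vanishes on the boundary of the cube. Also $\partial_a\log\varphi=-\pi k\tan(\pi k\theta_a/2)$, which gives $\mathbb E\|\nabla\log\varphi\|^2=\pi^2k^3$.

Averaging the last inequality of Lemma A.1 with the weights $p_i$ gives $\mathbb E_\theta\|V(X_t)\|^2\le2k+4k\Phi(t)/\delta$. By Cauchy–Schwarz,

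$$\frac\delta k\,\mathbb E_\theta\operatorname{div}_\theta V(X_t)=-\frac\delta k\,\mathbb E_\theta\langle\nabla\log\varphi,V(X_t)\rangle\le\pi k\sqrt\delta\sqrt{2\delta+4\Phi(t)}\le\beta\,(1+\Phi(t)),\tag{6}$$

where $\beta=2\pi k\sqrt\delta=2\pi/k$. No derivative of the model appears in this bound.

**Integration in time.** Put $t(s)=1/(1+e^{-s})$, so that $t'=t(1-t)$. By (5) and (6),

$$\frac d{ds}\big(1+\Phi(t(s))\big)\le\beta\big(1+\Phi(t(s))\big)+t(s)D(t(s)).$$

Let $S=\log(6P/\epsilon)$. As $P\le e^{\eta_0k}$ and $k$ is large, we have $2\beta S\le\epsilon/2$, and so $e^{2\beta S}\le1+\epsilon$. With $\omega(s)=e^{\beta(S-s)}t(s)$, an integrating factor gives

$$1+\Phi(t(S))\le(1+\epsilon)\big(1+\Phi(t(-S))\big)+\int_{-S}^S\omega(s)D(t(s))\,ds.$$

The function $\Phi$ is $6P$-Lipschitz, and $t(-S)=1-t(S)\le e^{-S}$. Replacing $t(-S)$ by $0$, or $t(S)$ by $1$, thus changes $\Phi$ by at most $\epsilon$. Hence

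$$\Phi(1)\le2\Phi(0)+4\epsilon+\int_{-S}^S\omega(s)D(t(s))\,ds.$$

Lemma A.1 and $g\ge0$ give $\Phi(0)\le2f^{(j)}(u)+4\delta$, and $8\delta\le\epsilon$. Finally, set $W=\int_{-S}^S\omega\le4S\le k$ and $t=t(s)$, where $s$ has density $\omega/W$ on $[-S,S]$. This proves (4). ∎

### B.2 Proof of Theorem 3.3

Set

$$T=\big\lceil(23P^2/\epsilon)^2\big\rceil,\qquad\sigma=\frac\epsilon{3P^3},\qquad N=\lceil80T/\sigma\rceil.$$

A sample $(z,y)$ from $\mathcal Z$ gives the estimate

$$\widehat\nabla f^{(i)}(x)=\nabla h_{c_i}(x)+(1-\delta)\nabla\phi(x;z,y).$$

It is unbiased and has norm at most $3P$ on $\mathbb B$. It uses no key other than $c_i$.

**The algorithm.** First, for each $j$ separately, run $T$ steps of projected SGD on $f^{(j)}$, as in Lemma A.2 with $H=3P$. Let $u_j$ be a uniformly chosen iterate.

Next set $v_i^1=0$ for all $i$. For $r=1,\dots,T$, draw fresh copies of $\theta$, $t$, $(z,y)$ and $\xi\sim\mathcal N(0,I_d)$, and compute

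$$\bar v^r=\sum_ip_i(\theta)v_i^r,\qquad\hat x^r=\Pi(\bar v^r+\sigma\xi),$$

$$G_i^r=Np_i(\theta)\cdot\frac1N\sum_j\widehat\nabla f^{(i)}\big((1-t)u_j+t\hat x^r\big),\qquad v_i^{r+1}=\Pi\Big(v_i^r-\frac{G_i^r}{23P\sqrt T}\Big).$$

Return $\hat x^r$ for a uniformly chosen $r$. By (3), $\|G_i^r\|\le3e^2P\le23P$.

**Accuracy.** Let $x_i^*$ be the minimizers in the statement. Quasar-convexity and Lemma A.2 give

$$\mathbb Ef^{(j)}(u_j)\le\epsilon+\frac{3P}{\zeta\sqrt T}\le2\epsilon.$$

Put $X_j^r=(1-t)u_j+t\bar v^r$ and

$$A_r=\frac1N\sum_i\mathbb E\langle G_i^r,v_i^r-x_i^*\rangle.$$

By unbiasedness, we may replace $\widehat\nabla$ by $\nabla$ in $A_r$. By smoothness, then replacing $\hat x^r$ by $\bar v^r$ changes $WA_r$ by at most $2WP\sigma\sqrt d\le\epsilon$. Quasar-convexity also gives $\langle\nabla f^{(i)}(X_j^r),X_j^r-x_i^*\rangle\ge0$. Therefore

$$WA_r\ge\frac WN\sum_j\mathbb E\sum_ip_i\langle\nabla f^{(i)}(X_j^r),v_i^r-X_j^r\rangle-\epsilon.$$

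Condition on everything before round $r$, and apply Lemma 3.1 with $u=u_j$. Since $f^{(i)}\ge g$, we obtain

$$WA_r\ge\mathbb Eg(\bar v^r)-8\epsilon-5\epsilon-\epsilon.$$

Lemma A.2 gives $\frac1T\sum_rWA_r\le23WP/\sqrt T\le\epsilon$. Thus $\frac1T\sum_r\mathbb Eg(\bar v^r)\le15\epsilon$. Passing from $\bar v^r$ to $\hat x^r$ adds at most $3P\sigma\sqrt d\le\epsilon$. This proves the first claim.

**Stability.** Replace key $l$, and mark the second run by primes. Condition both runs on the same values of all randomness other than the Gaussian vectors. Then $u_j=u'_j$ for $j\ne l$.

Suppose that $\hat x^1,\dots,\hat x^{r-1}$ agree in the two runs. We bound $\|\bar v^r-\bar v'^r\|$.

The normalizer $\frac1N\sum_ie^{\langle\theta,c_i\rangle}$ is at least $1/e$ and changes by at most $e/N$. Hence $|Np_i-Np_i'|\le e^4/N$ for $i\ne l$. For such $i$, only the term $j=l$ changes in the average defining $G_i$. So in every earlier round,

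$$\|G_i-G_i'\|\le\frac{(3e^4+6e^2)P}N\le\frac{230P}N.$$

The projection is nonexpansive, so $\|v_i^r-v_i'^r\|\le10\sqrt T/N$ for $i\ne l$. Accounting also for the change of weights and for the term $i=l$, we get

$$\|\bar v^r-\bar v'^r\|\le\frac{10\sqrt T+e^4+2e^2}N\le\frac{80\sqrt T}N\le\frac\sigma{\sqrt T}.$$

The likelihood ratio of $\mathcal N(v,\sigma^2I)$ to $\mathcal N(v',\sigma^2I)$ has second moment $\exp(\|v-v'\|^2/\sigma^2)$ under the latter law. Each round therefore contributes a factor of at most $e^{1/T}$. The likelihood ratio of the whole sequence $(\bar v^r+\sigma\xi)_{r\le T}$ has second moment at most $e$.

The output is a function of this sequence and of the randomness on which we conditioned. Cauchy–Schwarz and $\Psi^2\le\Psi$ give the second claim conditionally. Jensen's inequality removes the conditioning. ∎

## C Proofs of the Separation Results

### C.1 Proof of Theorem 4.1

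Suppose that the scale is at most $P=e^{\eta_0k}$. For each task $(K,c)$, fix a center $x_{K,c}\in\mathbb B$. We will construct a predictor that does not depend on which feature is relevant and yet has small loss.

Let $N=\lceil2^{k/3}\rceil$. Draw $C_0,\dots,C_N$ independently and uniformly from $\{\pm1\}^k$, and put

$$K=\{C_0,\dots,C_N\},\qquad Y=x_{K,C_0},\qquad v(c)=\mathbb E[Y\mid C_0=c].$$

For $j\ge1$, let $Z_j=\mathbb E[Y\mid C_0,C_j]-v(C_0)$. Given $C_0$, the $Z_j$ are the projections of $Y$ onto mutually orthogonal spaces, namely the mean-zero functions of $C_j$. Hence $\sum_j\mathbb E\|Z_j\|^2\le1$, and by symmetry

$$\mathbb E\|Z_1\|^2\le1/N.\tag{7}$$

We use Lemma 3.1 with the list of all $2^k$ keys and the vectors $v(c)$. Thus $\bar v(\theta)=\sum_cp_c(\theta)v(c)$ is a deterministic function of $\theta$. For each value of $C_1$, take the common part to be $g_{\{C_1\}}$ and take $u=x_{\{C_1\},C_1}$.

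Fix $\theta$ and $t$. The point $X=(1-t)u+t\bar v$ then depends only on $C_1$. Define

$$\Xi=\nabla g_{\{C_1\}}(X)+\nabla h_{C_0}(X),\qquad\varrho=2^kp_{C_0}(\theta)\le e^2.$$

Both depend only on $(C_0,C_1)$, and $\|\Xi\|\le3P$. Since $Y$ is a center,

$$\langle\nabla g_K(X)+\nabla h_{C_0}(X),\,Y-X\rangle\le0.$$

Given $C_1$, the set $K$ is obtained from $\{C_1\}$ by adding $N$ independent uniform keys. Lemma A.3 therefore gives

$$\mathbb E\big[\varrho\,\langle\Xi,Y-X\rangle\big]\le6e^2PN2^{-k/2}.$$

Conditioning on $(C_0,C_1)$ replaces $Y$ by $v(C_0)+Z_1$. By (7),

$$\mathbb E\big[\varrho\,\langle\Xi,v(C_0)-X\rangle\big]\le6e^2PN2^{-k/2}+3e^2PN^{-1/2}\le15e^2P2^{-k/6}.$$

The left side is the weighted sum in the last term of (4), averaged over $C_1$. The point $u$ has loss at most $\epsilon$ on the task $(\{C_1\},C_1)$. So Lemma 3.1 yields, for large $k$,

$$\mathbb E_{\theta,C_1}\,g_{\{C_1\}}(\bar v(\theta))\le9\epsilon+15e^2kP2^{-k/6}\le10\epsilon.$$

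On the other hand, the label is independent of the input under $\mathcal Z_\emptyset$, so $g_\emptyset\ge(1-\delta)/2$ everywhere. Since $\bar v(\theta)$ does not depend on $C_1$, Lemma A.3 shows that the same expectation is at least

$$\frac{1-\delta}2-4P2^{-k/2}>10\epsilon.$$

This is a contradiction. ∎

### C.2 Proof of Theorem 4.3

Rescale to $R=1$. Let $P$ be a polynomial that bounds the scale, $k$, $d$ and $1/\zeta$. For large $k$, Theorem 3.3 applies and supplies a polynomial $N$. Let $\mathcal E$ be the event in the statement.

**An adversary with all keys.** It runs the merging algorithm, producing samples with the public key. It then outputs the decoder $z\mapsto\operatorname{sign}F_z(\hat x)$.

By correctness and Markov's inequality, a negligible fraction of the ciphertexts was deleted from $\mathcal Z$, except on a negligible set of setups. The algorithm uses polynomially many samples. We may therefore treat them as samples from $\mathcal Z$, at a negligible cost in probability.

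On $\mathcal E$ we have $\mathbb Eg(\hat x)\le16\epsilon=0.04$. A decoding error costs a loss of at least $1/2$, so the error rate on $\mathcal Z$ is at most $2g(\hat x)/(1-\delta)\le3g(\hat x)$. Its expectation is at most $0.12$. By Markov's inequality, the decoder is good with probability at least $1/2$.

Let $I$ be a uniformly chosen user. The tracing guarantee gives

$$\Pr[I\in\mathcal T]\ge\frac{\Pr[\mathcal E]}{2N}-\text{negligible}.\tag{8}$$

**An adversary missing one key.** A second adversary chooses $I$ uniformly and requests every key except $c_I$. It runs the same procedure with $(1,\dots,1)$ in place of $c_I$. Let $\mathcal T'$ be the set traced from its decoder.

Fix the setup and $I$. Apply the second part of Theorem 3.3, where $\Psi(x)$ is the probability that the decoder of $x$ is traced to $I$. Averaging over the setup and $I$, and using Jensen's inequality, gives

$$\Pr[I\in\mathcal T]^2\le e\,\Pr[I\in\mathcal T'].$$

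The right side is negligible, because the second adversary never received $c_I$. By (8), $\Pr[\mathcal E]$ is negligible.

**Finite precision.** To implement the adversaries as circuits, round each vector $\bar v^r+\sigma\xi$ to a grid of mesh $2^{-k}$, and carry out the other computations to comparable precision. Rounding that vector is post-processing, so it preserves the likelihood ratio bound. The rounded random variables can be sampled within exponentially small statistical distance.

Errors in the gradients and projections enter the regret and sensitivity bounds additively, with a total of $k^{O(1)}2^{-k}$. The slack in the constants $80$ and $0.12<1/8$ absorbs them. Both adversaries thus have polynomial size. ∎

### C.3 Proof of Theorem 4.4

**Constants.** There are $M=24k^5+1$ experts, indexed by $j=0,\dots,M-1$. Put

$$\Delta=\frac\delta{4k},\qquad\alpha=\frac\delta{2kM},\qquad\Gamma=16k,\qquad\tau=\frac{\alpha\Delta}{12\Gamma},\qquad\nu=\tau^2.$$

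For $j\ge1$, define the price $o_j=j\Delta/2$ and the base weight $\bar q_j=\tau/o_j$. These weights sum to at most $1/2$. Set $\bar q_0=1-\sum_{j\ge1}\bar q_j$ and $o_0=\tau/\bar q_0\le2\tau$. Then

$$o_{M-1}=3,\quad\tau\le o_j\le3,\quad\bar q_j\ge\tau/3,\quad\tau M\le1,\quad\tau\le10^{-3},\quad\nu\le\alpha/2.$$

**One expert.** Fix an even, twice continuously differentiable, piecewise polynomial function $\psi$ with $|\psi'|\le8$. We require it to be $0$ on $[0,1/4]$, nondecreasing on $[1/4,1/2]$, and $1$ on $[1/2,\infty)$. Extend Dec to hints by $\mathrm{Dec}(c,a)=c_a$. For $w\in\mathbb R^k$, set

$$\chi(w)=\prod_a\psi(w_a),\qquad E_z(w)=\chi(w)\,\mathrm{Dec}(\operatorname{sign}w,z).$$

The factor $\chi$ vanishes near every coordinate hyperplane. So $E_z$ is twice continuously differentiable, with $|E_z|\le1$, $\|\nabla E_z\|\le8k$ and $\|\nabla^2E_z\|=O(k)$.

**The model.** The parameters are $x=(w_0,\dots,w_{M-1},s)$, with $w_j\in\mathbb R^k$ and $s\in\mathbb R^M$. Define

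$$q_j=\frac{\bar q_je^{s_j}}{\sum_l\bar q_le^{s_l}},\qquad\rho_j=\frac{q_j}{\bar q_j},\qquad B(s)=\tau\sum_j(\rho_j-1-\log\rho_j)+\frac\nu2\|s\|^2\ge0.$$

On a string $z$ and on a hint $a$, the losses are

$$\phi(x;z,y)=\frac12\sum_jq_j\big(E_z(w_j)-y\big)^2+B(s),$$

$$\phi(x;a,y)=\frac14\sum_jq_j\big(E_a(w_j)-y\big)^2+\frac1{4M}\sum_j(w_{j,a}-y)^2+B(s).$$

Each is $B(s)$ plus half the mean squared error of a random prediction. This fits Definition 1.1: $F_z$ is the mean of that prediction, and $\Omega_z$ is half its variance plus $B(s)$.

The functions $q_j$ and $\log q_j$ have bounded first and second derivatives, and $\tau\rho_j=o_jq_j$. Hence $L=k^{O(1)}$. Also $\phi(0;z,y)=1/2$, and the claim on the evaluation cost is immediate.

**The objective.** Fix a task with key $c$, and put $x^*=(c,\dots,c,0)$. Every example has zero loss at $x^*$. Moreover, $\|x^*\|\le\sqrt d$ and $F_z(x^*)=\mathrm{Dec}(c,z)$. The objective is

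$$f(x)=\sum_jq_j\,\ell(w_j)+\frac\alpha2\sum_j\|w_j-c\|^2+B(s),$$

where

$$\ell(w)=\frac{1-\delta}2\,\mathbb E_{\mathcal Z}\big(E_z(w)-y\big)^2+\Delta\sum_a\big(E_a(w)-c_a\big)^2.$$

We have $0\le\ell\le2$ and $\|\nabla\ell\|\le\Gamma$. Call $w$ *right* if $w_ac_a>0$ for all $a$, and *wrong* otherwise. We use two facts.

- **(W)** If $w$ is wrong, then $\|w-c\|\ge1$ and $\ell(w)\ge\Delta$. Both bounds come from a coordinate with $w_ac_a\le0$.
- **(R)** If $w$ is right, then $\ell=\frac12(1-\delta/2)(1-\chi)^2$ near $w$. The derivative $\partial_a\chi$ is nonzero only if $|w_a|<1/2$, and it then has the sign of $c_a$. Thus $\langle\nabla\ell(w),w-c\rangle\ge0$. In addition, $\ell(w)=0$ whenever $\|w-c\|\le1/2$.

Write $\ell_j=\ell(w_j)$, and define

$$\lambda=\sum_jq_j(\ell_j+o_j)-\tau M,\qquad b_j=\ell_j+o_j-\lambda.$$

Then $|b_j|\le6$. Using $\partial q_l/\partial s_j=q_l(\mathbf 1_{l=j}-q_j)$, we find

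$$\nabla_{w_j}f=q_j\nabla\ell(w_j)+\alpha(w_j-c),\qquad\partial_{s_j}f=q_jb_j-\tau+\nu s_j.\tag{9}$$

Let $\gamma=\|\nabla f(x)\|$. We will prove that

$$\|x-x^*\|\le Q\gamma\quad\text{for all }x,\qquad\text{with }Q=k^{O(1)}.\tag{10}$$

This gives uniqueness of the minimizer. It also gives $f(x)\le\frac L2\|x-x^*\|^2\le\frac{LQ^2}2\gamma^2$, which is the PL inequality with $\mu=1/(LQ^2)$.

**Step 1: large gradients.** By (9), $\nabla f$ differs from the vector $\big((\alpha(w_j-c))_j,\nu s\big)$ by at most $\Gamma+7$ in norm. Hence $\nu\|x-x^*\|\le\gamma+\Gamma+7$. This proves (10) when $\gamma\ge\nu$. From now on, assume that $\gamma\le\nu$.

**Step 2: the gate is balanced.** Since $\sum_jq_jb_j=\tau M$, summing (9) gives $\sum_j\partial_{s_j}f=\nu\sum_js_j$. The mean $\bar s$ of the $s_j$ therefore satisfies $\nu|\bar s|\le\gamma$.

Let the subscripts $+$ and $-$ denote indices at which $s_j$ is largest and smallest. The same indices maximize and minimize $\rho_j$, and

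$$\nu s_+\ge-\gamma,\qquad\nu s_-\le\gamma.\tag{11}$$

By (9), $q_-b_-\ge\tau-2\nu\ge\tau/2$. So $\rho_-\ge q_-\ge\tau/12$. Also $\rho_+\le1/\bar q_+\le3/\tau$. It follows that

$$q_j\ge\tau^2/36,\qquad|s_j|\le|\bar s|+\log(\rho_+/\rho_-)\le1+\log(36/\tau^2)\le\frac1{4\tau}.\tag{12}$$

Both $|\nu s_j|$ and $\gamma$ are thus at most $\tau/4$, and (9) gives

$$\tau/2\le q_jb_j\le3\tau/2\quad\text{for every }j.\tag{13}$$

In particular, every $b_j$ is positive.

**Step 3: two alternatives for each expert.** Suppose that $w_j$ is right. Take the inner product of (9) with $w_j-c$ and use (R). This gives

$$\|w_j-c\|\le\gamma/\alpha\le1/2,\qquad\text{and so}\quad\ell_j=0.\tag{14}$$

Suppose instead that $w_j$ is wrong. Then (9) and (W) give $q_j\Gamma\ge\alpha-\nu\ge\alpha/2$. Together with (13), this yields

$$\ell_j\ge\Delta,\qquad b_j\le3\tau\Gamma/\alpha=\Delta/4.\tag{15}$$

**Step 4: every expert is right.** Suppose that some expert is wrong. By (15), $\lambda\ge3\Delta/4>o_1$. Since $b_0>0$, we also have $\lambda<\ell_0+o_0<3$. There is therefore an index $j\ge1$ with

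$$o_j\le\lambda<o_j+\Delta/2.$$

If this expert is right, then $b_j=o_j-\lambda\le0$, contradicting (13). If it is wrong, then $b_j>\Delta-\Delta/2$, contradicting (15). So every expert is right, and (14) holds for all $j$.

**Step 5: the gate is close to its optimum.** Now all $\ell_j$ vanish. Since $\tau/q_j=o_j/\rho_j$, equation (9) becomes

$$o_j\Big(1-\frac1{\rho_j}\Big)-\lambda=\frac{\partial_{s_j}f-\nu s_j}{q_j}.$$

Subtract the equation for $-$ from the equation for $+$. By (11) and (12),

$$o_+\Big(1-\frac1{\rho_+}\Big)+o_-\Big(\frac1{\rho_-}-1\Big)\le\frac{144\gamma}{\tau^2}.$$

The identity $\sum_j\bar q_j\rho_j=1$ gives $\rho_-\le1\le\rho_+$. The left side is therefore at least

$$\tau\Big(\frac1{\rho_-}-\frac1{\rho_+}\Big)=\frac\tau{\rho_+}\big(e^{s_+-s_-}-1\big)\ge\frac{\tau^2}3(s_+-s_-).$$

Hence $|s_j|\le|\bar s|+(s_+-s_-)\le(1/\nu+432/\tau^4)\,\gamma$ for all $j$. With (14), this proves (10) and the theorem. ∎

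### C.4 Proof of Corollary 4.5

Each $f_i$ is nonnegative and $L$-smooth, so $\|\nabla f_i\|^2\le2Lf_i$. By Jensen's inequality, a uniformly sampled minibatch gradient has second moment at most $2Lf$. Smoothness and the PL inequality then give, for step size $\eta$,

$$\mathbb E[f(x^{r+1})\mid x^r]\le f(x^r)-\eta\|\nabla f(x^r)\|^2+L^2\eta^2f(x^r)\le(1-2\eta\mu+L^2\eta^2)\,f(x^r).$$

Take $\eta=\mu/L^2$ and iterate. ∎
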